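# Meeting Both Targets in First Price Auction: Optimal Bidding and the Cost of Win/Lose Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who buys impressions in first-price auctions has two targets: to win $d$ of the next $n$ auctions, and to spend $t$ per impression. We study the probability of missing a target and how it depends on what the bidder observes.

We first solve the problem exactly for log-concave price distribution functions, including the log-normal. Bidding $t$ throughout is optimal for every $n$ and $d$, even among agents that know the distribution. A pointwise form of log-concavity is necessary and sufficient for this.

For other distributions, an agent may have to learn two different bids. Call an agent *universal* if it succeeds with probability tending to one whenever the targets are strictly feasible. When prices are revealed, we give a universal agent whose failure probability is within a factor $1+o(1)$ of the optimum on every log-concave distribution. When only wins and losses are revealed, universality costs the whole error exponent. Every universal agent then fails with probability $e^{-o(n)}$ on every distribution for which the constant bid has a positive, exponentially small failure probability. We determine this trade-off up to constant factors in the exponent.

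## Introduction

A display advertising campaign is usually specified by a number of impressions and a budget, and an automatic agent carries it out through real-time bidding. Ghosh et al. (2009) designed such agents for second-price auctions. Morishita et al. (2020) did so for first-price (FP) auctions, where the winner pays its own bid. Their theorems concern the fraction of impressions won, with an exponential rate when prices are revealed and a polynomial rate when they are not. In their log-normal experiments, however, hiding the prices made almost no difference. This leaves two questions. How likely can an agent be to meet *both* targets? And does hiding the prices change the answer?

We use their model, without requiring bounded support. The highest competing bids, or *prices*, $E_1,\dots,E_n$ are i.i.d. with a continuous distribution function $P$ satisfying $P(0)=0$. The agent, which may be randomized, bids $B_j\ge0$. If $E_j\le B_j$, it wins and pays $B_j$. In the *fully observable* situation it then sees $E_j$. In the *partially observable* situation it sees only whether it won.

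The agent *succeeds* if it wins $d$ auctions at a total cost of at most $td$, after which it bids $0$. Requiring a cost of exactly $td$ changes nothing, since the agent can bid its whole remaining budget for the last impression. We write $F(A,P)$ for the failure probability of agent $A$. We write $F^*(P)$ for its infimum over agents that know $P$ and see all past prices. Throughout, $p=P(t)$. In asymptotic statements, $f\in(0,1)$ and $t>0$ are fixed, $d=\lceil fn\rceil$, and constants may depend on $P,f,t$.

A win at bid $x$ takes $1/P(x)$ auctions on average. We therefore call $P$ *feasible* for $(f,t)$ if there are $x\le y$ and $\alpha\in[0,1]$ with $P(x)>0$ and

$$\alpha x+(1-\alpha)y\le t,\qquad \frac{\alpha}{P(x)}+\frac{1-\alpha}{P(y)}<\frac1f. \tag{1}$$

An agent that does not know $P$ is *universal* if $F(A,P)\to0$ for every feasible $P$. Lemma 3 shows that, boundary cases aside, no agent can succeed on more distributions.

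Let *Flat* be the agent that always bids $t$. Our results are as follows.

- **An exactly optimal agent.** Flat attains $F^*(P)$ for all $n$ and $d$ if and only if $\log P$ has a supporting line at $t$ (Theorem 1). Under the weaker condition of regularity, it is optimal up to a factor $O(d)$. Without regularity, it fails on some feasible targets (Theorem 2).
- **Full observation.** One agent has exponentially small failure probability on every feasible distribution (Theorem 4). Another is universal and fails with probability $(1+o(1))F^*(P)$ on every log-concave distribution (Theorem 5).
- **Partial observation.** Every universal agent fails with probability $e^{-o(n)}$ on *every* $P$ with $f<p<1$. If the agent only has to handle distributions that are feasible with slack $\eta$, the best exponent at such a $P$ is $\Theta(\eta)$ (Theorems 6 and 7).

The closest work on the control problem is by Gao and Parameswaran (2014), who price crowdsourcing tasks under a budget. They minimize the *expected* completion time for known $P$, and (1) comes from their linear program. Derman, Lieberman, and Ross (1974) maximize a success probability and give conditions for equal allocation, but in their model money is spent whether or not a trial succeeds. For expected revenue, a fixed price is only asymptotically optimal (Gallego and van Ryzin 1994), and re-solving improves on it (Wang and Wang 2022). We know of no earlier exact result for the probability of meeting both targets.

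Work on learning in FP auctions mostly measures regret (Wang et al. 2023; Cesa-Bianchi et al. 2024; Deng et al. 2025). Fan and Glynn (2021) and Simchi-Levi, Zheng, and Zhu (2023) show that low expected regret forces heavy regret tails in bandits, and our lower bound uses their change-of-measure idea. Our agents need not have low regret, and all bids are linked through one monotone function, so the alternative distribution needs a new construction. Returning to a baseline after falling behind it, as our second algorithm does, is an idea from Even-Dar et al. (2008) and Wu et al. (2016).

## Fully Observable Situation

We first determine when knowing $P$ is of any use. We then give two agents that learn it.

### Flat Bidding

**Definition 1.** *Let $0<p<1$. The distribution $P$ is **log-concave at $t$** if, for some $s\ge0$,*

$$P(x)\le p\,e^{s(x-t)}\quad\text{for all }x\ge0.$$

*It is **regular at $t$** if, for some $s\ge0$,*

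$$P(x)\,\bigl(1-s(x-t)\bigr)\le p\quad\text{for all }x\ge0.$$

The first condition implies the second, because $e^z(1-z)\le1$. The first holds whenever $\log P$ is concave. This covers the log-normal distribution and its truncations from above, since the logarithm of the normal distribution function is increasing and concave. The second holds whenever $1/P$ is convex. For smooth $P$, that is the usual assumption that the virtual cost $x+P(x)/P'(x)$ is nondecreasing.

For $r>0$, let $S_{n,d}(r)=\Pr(\mathrm{Bin}(n,\min\{r,1\})\ge d)$. Flat succeeds with probability $S_{n,d}(p)$. We need two lemmas.

**Lemma 1.** *For $n\ge d\ge2$, $0<r<1$ and $q>0$,*

$$S_{n-1,d-1}(q)-S_{n-1,d}(r)\le\binom{n-1}{d-1}(1-r)^{n-d}q^{d-1}.$$

*Proof.* At $q=r$, both sides equal $\Pr(\mathrm{Bin}(n-1,r)=d-1)$. The derivative of the left side in $q$ is $(d-1)\binom{n-1}{d-1}(1-q)^{n-d}q^{d-2}$ for $q<1$, and zero for $q>1$. This is at least the derivative of the right side when $q<r$, and at most that derivative when $q>r$. □

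**Lemma 2.** *Let $p>0$, let $\varphi$ be nondecreasing on $\{P>0\}$, and let $a\ge\varphi(t)$. Suppose that $\alpha\varphi(x)+(1-\alpha)\varphi(y)\le a$ whenever $x<t<y$, $P(x)>0$ and $\alpha x+(1-\alpha)y=t$. Then, for some $s\ge0$, we have $\varphi(x)\le a+s(x-t)$ on $\{P>0\}$.*

*Proof.* The hypothesis says that

$$\frac{\varphi(y)-a}{y-t}\le\frac{a-\varphi(x)}{t-x}.$$

Such points $x$ exist because $P$ is continuous. Take $s$ to be the infimum of the right side. □

**Theorem 1.** *Let $0<p<1$. Then $F(\mathrm{Flat},P)=F^*(P)$ for all $n\ge d\ge1$ if and only if $P$ is log-concave at $t$.*

*Proof.* Suppose that $P(x)\le\rho(x):=pe^{s(x-t)}$. We prove the following claim by induction on $n$:

> With $n$ auctions left, $d\ge1$ wins needed and a remaining budget $yd\in\mathbb R$, no agent succeeds with probability above $S_{n,d}(\rho(y))$.

The case $y=t$ gives the optimality of Flat.

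Put $r=\rho(y)$. The claim is trivial if $n<d$ or $r\ge1$. If $d=1$, success requires some price to be at most $y$, which has probability at most $S_{n,1}(r)$.

Otherwise, condition on the first bid $x$ and put $q=\rho\bigl((yd-x)/(d-1)\bigr)$. Since $\log\rho$ is affine, $\rho(x)q^{d-1}=r^d$. Later prices are independent of the first, so the induction hypothesis applies whatever the agent observes. By Lemma 1, the success probability is at most

$$
\begin{aligned}
&S_{n-1,d}(r)+P(x)\bigl[S_{n-1,d-1}(q)-S_{n-1,d}(r)\bigr]\\
&\qquad\le S_{n-1,d}(r)+\rho(x)\binom{n-1}{d-1}(1-r)^{n-d}q^{d-1}\\
&\qquad=S_{n-1,d}(r)+\binom{n-1}{d-1}(1-r)^{n-d}r^{d}=S_{n,d}(r).
\end{aligned}
$$

Conversely, suppose that Flat is optimal whenever $n=d$, and take $x,y,\alpha$ as in Lemma 2. Bidding $x$ in $\lceil\alpha d\rceil$ auctions and $y$ in the others respects the budget. Hence

$$P(x)^{\lceil\alpha d\rceil}P(y)^{d-\lceil\alpha d\rceil}\le p^d.$$

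Take logarithms, divide by $d$, and let $d\to\infty$. Lemma 2 with $\varphi=\log P$ and $a=\log p$ finishes the proof. □

Flat uses neither $n$ nor $P$. It therefore remains optimal when the supply is random and independent of the prices, or when $P$ is drawn from any prior on log-concave distributions. For the log-normal prices tested by Morishita et al. (2020), observing prices cannot raise the probability of meeting both targets at all.

Next we find the exact condition under which Flat has the optimal error exponent for every $f$.

**Theorem 2.** *Let $0<p<1$. If $P$ is regular at $t$ with parameter $s$, then for all $n\ge d\ge1$,*

$$F(\mathrm{Flat},P)\le(1+st)\,d\,F^*(P).$$

*If $P$ is not regular at $t$, there is an $f$ for which $F(\mathrm{Flat},P)\to1$ and $F^*(P)\to0$.*

*Proof.* Suppose that $P$ is regular at $t$. Put $\omega(x)=(1-s(x-t))/p$, so that $P(x)\omega(x)\le1$. Define

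$$U_{n,d}(w)=w\,\mathrm E\bigl(d-\mathrm{Bin}(n,1/w)\bigr)_+\quad(w\ge1),$$

and $U_{n,d}(w)=(d-n)_+$ for $w<1$. For $w>1$ and $V\sim\mathrm{Bin}(n,1/w)$, differentiation gives

$$U'_{n,d}(w)=\mathrm E(d-V)_++\mathrm E\bigl[V\mathbf 1[V\le d]\bigr]=d\Pr(V\le d).$$

Thus $U_{n,d}$ is nondecreasing and convex on $\mathbb R$. For $n,d\ge1$ and $w>1$, put $\gamma=\Pr(\mathrm{Bin}(n-1,1/w)\le d-1)$. Then

$$
\begin{gathered}
U_{n-1,d}(w)-U_{n,d}(w)=\gamma,\qquad U_{n-1,d}(w)-U_{n-1,d-1}(w)=w\gamma,\\
U'_{n-1,d-1}(w)=(d-1)\gamma.
\end{gathered}\tag{2}
$$

We may assume that the agent never bids more than its remaining budget. Give the state with $n$ auctions left, $d$ wins needed and budget $yd$ the potential $U_{n,d}(w)$, where $w=\omega(y)$. The potential is zero when $d=0$. We show that its expectation does not decrease.

If $w\le1$, the potential is $(d-n)_+$, and both successor states have at least this potential. If $w>1$, a loss raises the potential by $\gamma$. For $d\ge2$, a win at bid $x$ leads to $U_{n-1,d-1}(w')$, where $\omega(x)+(d-1)w'=dw$. Convexity and (2) give

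$$U_{n-1,d}(w)-U_{n-1,d-1}(w')\le w\gamma-(d-1)\gamma(w'-w)=\gamma\,\omega(x).$$

For $d=1$, the difference between losing and winning is $w\gamma\le\gamma\omega(x)$, because $x\le y$. In both cases the expected change is at least $\gamma-P(x)\gamma\omega(x)\ge0$.

The initial potential is at least $F(\mathrm{Flat},P)/p$. The final potential is zero on success and at most $d\,\omega(0)=d(1+st)/p$ on failure. This proves the first statement.

Now suppose that $P$ is not regular at $t$. By Lemma 2 with $\varphi=-1/P$ and $a=-1/p$, there are $x,y,\alpha$ for which (1) holds with some $f>p$. By the law of large numbers, Flat fails with probability tending to one. Buying $\lceil\alpha d\rceil$ impressions at $x$ and the rest at $y$ succeeds with probability tending to one. □

The same supporting line justifies our definition of feasibility.

**Lemma 3.** *If $P$ is not feasible for $(f',t)$ for some $0<f'<f$, then $F^*(P)\to1$.*

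*Proof.* If $p=0$, success has probability zero. Otherwise, Lemma 2 with $\varphi=-1/P$ and $a=-1/f'$ gives an $s\ge0$ with $P(x)(1-s(x-t))_+\le f'$ for all $x$. Credit the agent $(1-s(x-t))_+$ for a win at bid $x$. The credits are bounded and have conditional mean at most $f'$ per auction, while success requires a total of at least $fn$. Chebyshev's inequality for the centered sum gives the result. □

### Learn-While-Bid

Without regularity, the agent may have to find two bids. We describe them by a plan.

**Definition 2.** *An **$(f,t)$-plan** is a tuple $(x,y,\alpha,u,v)$ with $0\le x\le y$, $\alpha\in[0,1]$, $u,v>0$, and*

$$\alpha x+(1-\alpha)y\le t,\qquad \frac\alpha u+\frac{1-\alpha}v\le\frac1f.$$

*Its **margin** under a distribution function $G$ is $\min\{G(x)-u,\ G(y)-v\}$. The supremum of the margins of all plans is $\Delta(G)$.*

Thus $P$ is feasible exactly when $\Delta(P)>0$. Also $f+\Delta(P)\le1$, since $\max\{u,v\}\ge f$.

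To *execute* a plan, seek the $k$-th win with bid $x$ if $\lceil\alpha k\rceil>\lceil\alpha(k-1)\rceil$, and with bid $y$ otherwise. The first $k$ wins then cost at most $tk$. In the analysis, we let algorithms continue past their $d$-th win.

The Learn-While-Bid (LWB) algorithm takes $f$ and $t$ as inputs and chooses a new plan in epochs of doubling length.

**Algorithm 1** Learn-While-Bid$(f,t)$

```
Bid 0 in the first auction.
for L = 1, 2, 4, ... do
    G ← empirical distribution function of E_1, ..., E_L.
    Choose a plan whose margin under G is at least Δ(G) − 1/L.
    Execute it afresh in auctions L+1, ..., 2L.
end for
```

We use two standard inequalities (Hoeffding 1963; Massart 1990).

**Theorem 3** (Hoeffding and DKW inequalities)**.** *Let $z>0$. For $V\sim\mathrm{Bin}(\ell,q)$, each of the events $V-\ell q\ge z$ and $V-\ell q\le-z$ has probability at most $e^{-2z^2/\ell}$. If $G$ is the empirical distribution function of $\ell$ independent samples from $P$, then $\Pr(\sup|G-P|>z)\le2e^{-2\ell z^2}$.*

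**Lemma 4.** *Suppose that a plan has margin at least $\epsilon>0$ under $P$. Its execution wins fewer than $(f+\epsilon/4)\ell$ of $\ell$ auctions with probability at most $6e^{-\epsilon^2\ell/8}$.*

*Proof.* Put $\sigma=\epsilon/2$ and $\theta=-\log(1-\sigma)\ge\sigma$. The waiting time $T$ for a win at $x$ is geometric, and

$$\mathrm Ee^{\theta T}=\frac{P(x)}{P(x)-\sigma}\le\min\{2,\ e^{\sigma/(u+\sigma)}\}.$$

The same holds for $y$ and $v$. The time $T_k$ of the $k$-th win consists of at most $\alpha k+1$ waits at $x$ and at most $(1-\alpha)k$ waits at $y$, all independent. Therefore

$$\mathrm Ee^{\theta T_k}\le2\exp\Bigl(\sigma k\Bigl[\frac{\alpha}{u+\sigma}+\frac{1-\alpha}{v+\sigma}\Bigr]\Bigr)\le2\exp\Bigl(\frac{\sigma k}{f+\sigma}\Bigr).$$

The last step is Jensen's inequality for the increasing concave map $z\mapsto z/(1+\sigma z)$. Take $k=\lceil(f+\sigma/2)\ell\rceil$. Since $f+\sigma\le1$, Markov's inequality gives $\Pr(T_k>\ell)\le2e\cdot e^{-\sigma^2\ell/2}$. □

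**Lemma 5.** *Let $P$ be feasible, let $\epsilon=\Delta(P)/32$, and let $N_j$ count the wins of LWB in its first $j$ auctions. There are $c,C>0$ such that, for all $M\ge1$,*

$$\Pr\bigl(N_j<(f+\epsilon)j-M\text{ for some }j\bigr)\le Ce^{-cM}.$$

*Proof.* Write $\Delta=\Delta(P)$. Call epoch $L$ *good* if, for every integer $\ell\in[\epsilon L,L]$, its first $\ell$ auctions yield at least $(f+2\epsilon)\ell$ wins.

If $L\ge4/\Delta$ and $\sup|G-P|\le\Delta/4$, the chosen plan has margin at least $\Delta/4=8\epsilon$ under $P$. By Theorem 3 and Lemma 4, an epoch $L\ge4/\Delta$ fails to be good with probability at most

$$2e^{-\Delta^2L/8}+6Le^{-8\epsilon^3L}.$$

Let $L_0$ be the largest power of two not exceeding $M$. Summing these bounds, all epochs $L\ge L_0$ are good except with probability $Ce^{-cM}$. On that event, for $j>L_0$,

$$N_j\ge(f+2\epsilon)(j-L_0-\epsilon j)\ge(f+\epsilon)j-M.$$

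For $j\le L_0$, the last expression is nonpositive. □

**Theorem 4.** *For every feasible $P$ there are $c,C>0$ such that $F(\mathrm{LWB},P)\le Ce^{-cn}$.*

*Proof.* The average cost of the wins never exceeds $t$, so LWB succeeds if $N_n\ge fn$. Apply Lemma 5 with $M=\epsilon n$, enlarging $C$ to cover small $n$. □

### Test-Then-Learn

We now keep universality while matching the failure probability of Flat, including its factor in front of the exponential. When $p>f$, a run on which Flat fails typically stays close to the target schedule near both ends of the campaign. We therefore start learning only after a large deficit near one of the ends.

The Test-Then-Learn (TTL) algorithm takes $f,t,n$ as inputs and uses:

- $m=\lceil n^{2/3}\rceil$, the distance of the two tests from the ends;
- $h=n^{2/5}$, the deficit that starts learning;
- $K=\lceil n^{1/10}\rceil$, the number of wins by which it may trail Flat.

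Let $N_j$ count its wins, and let $Z_j=\#\{i\le j:E_i\le t\}$ count those Flat would have. The agent knows $Z_j$ because prices are revealed.

**Algorithm 2** Test-Then-Learn$(f,t,n)$

```
Begin by bidding t.
after each auction j do
    if j ∈ {m, n−m}, LWB has not been started, and Z_j ≤ fj − h then
        Start LWB from scratch.
    if Z_j − N_j ≥ K then
        Bid t in all remaining auctions.
```

**Theorem 5.** *TTL is universal, and $F(\mathrm{TTL},P)\le(1+o(1))F(\mathrm{Flat},P)$ for every $P$. In particular, if $P$ is log-concave at $t$, then*

$$F(\mathrm{TTL},P)=(1+o(1))F^*(P).$$

*Proof.* TTL never pays more than $t$ on average, so it succeeds when $N_n\ge d$. The difference $Z_j-N_j$ rises by at most one per auction and is constant while TTL bids $t$. Hence $N_n\ge Z_n-K$.

*Comparison with Flat.* If $p=1$, neither agent fails. If $p<f$, then $F(\mathrm{Flat},P)\to1$. If $p=f$, both $\Pr(Z_n<d)$ and $\Pr(Z_n<d+K)$ tend to $1/2$. It remains to treat $f<p<1$. Put

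$$I=f\log\frac fp+(1-f)\log\frac{1-f}{1-p},\qquad\theta=\log\frac{p(1-f)}{f(1-p)}>0.$$

The law of the indicators $\mathbf 1[E_i\le t]$ has density $e^{-nI+\theta(Z_n-fn)}$ with respect to i.i.d. Bernoulli$(f)$ variables.

If TTL fails and Flat does not, then LWB was started and $Z_n\le fn+K$. Since Flat succeeds, also $Z_n\ge fn$. Hence either $Z_m\le fm-h$ or $Z_n-Z_{n-m}\ge fm+h$. Changing measure and applying Theorem 3, we get

$$F(\mathrm{TTL},P)-F(\mathrm{Flat},P)\le2e^{-nI+\theta K-2h^2/m}.$$

Stirling's formula gives $F(\mathrm{Flat},P)\ge\Pr(Z_n=d-1)\ge cn^{-1/2}e^{-nI}$. Since $h^2/m\sim n^{2/15}$ and $K\sim n^{1/10}$, the relative difference tends to zero.

*Universality.* The case $p>f$ follows from the comparison. Let $P$ be feasible with $p\le f$, and take $\epsilon$ from Lemma 5. Suppose that LWB starts after auction $\tau$. With conditional probability $1-o(1)$, both of the following hold for all $\ell$:

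- An uninterrupted run of LWB wins at least $(f+\epsilon)\ell-K/3$ of the next $\ell$ auctions.
- $Z_{\tau+\ell}-Z_\tau\le(f+\epsilon)\ell+K/3$.

The first is Lemma 5. By Theorem 3, the second fails with probability at most $\sum_{\ell\ge1}e^{-2(\epsilon\ell+K/3)^2/\ell}=o(1)$. When both hold, LWB is never interrupted, and

$$N_n\ge Z_\tau+(f+\epsilon)(n-\tau)-K/3. \tag{3}$$

If $p<f$, then $\tau=m$ with probability $1-o(1)$, and the right side of (3) exceeds $fn$ for large $n$.

If $p=f$, the first test starts LWB with probability $o(1)$. By the central limit theorem, $R=Z_{n-m}-f(n-m)$ satisfies $h<|R|<n^{3/5}$ with probability $1-o(1)$. If $R>h$, TTL keeps bidding $t$ and fails with conditional probability at most $e^{-2h^2/m}$. If $R<-h$, then $\tau=n-m$, and (3) gives $N_n\ge fn-n^{3/5}+\epsilon m-K/3\ge fn$ for large $n$. □

## Partially Observable Situation

We now consider *win/lose agents*, which do not see prices. Flat is one of them, so Theorems 1 and 2 still apply. We show that no such agent can be universal and keep any positive fraction of Flat's error exponent. To measure the trade-off, we use the following notion.

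**Definition 3.** *A distribution has **slack** $\eta>0$ if it is feasible for $(f+\eta,t-\eta)$. An agent is **$\eta$-universal** if its failure probability tends to zero on every distribution with slack $\eta$.*

Every feasible distribution has positive slack: lower both bids in (1) slightly and use continuity.

### Lower Bound

We construct a distribution that agrees with $P$ at two bids and is barely feasible by mixing them. To succeed on it, the agent must stay so close to these bids that it cannot reliably tell the two distributions apart. In the next lemma, $D(x)$ is the progress lost by bidding $x$, and (4) bounds the information gained in return.

**Lemma 6.** *Let $f<p<1$. There are points $x_1<t<x_2<\lambda$ with $P(\lambda)<1$, a continuous distribution function $P_0\le P$, and a constant $C_1$ with the following property. Put*

$$g(x)=\frac{(\lambda-x)_+}{\lambda-t},\qquad D(x)=f-g(x)P_0(x).$$

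*Then $D\ge0$, $D(x_1)=D(x_2)=0$, and for all $x\ge0$,*

$$1-P_0(x)\le e^{C_1D(x)}\,(1-P(x)). \tag{4}$$

*Proof.* The function $P$ is continuous and, being monotone, differentiable almost everywhere. We can therefore choose a point of differentiability $x_1$ at which $u=P(x_1)\in(0,f)$ is arbitrarily small. Put

$$\lambda=t+\frac{u(t-x_1)}{f-u},$$

with $u$ so small that $P(\lambda)<1$. Then $g(x_1)P(x_1)=f$. Since $g(t)P(t)>f$ and $g(\lambda)=0$, there is a largest $x_2\in(t,\lambda)$ with $g(x_2)P(x_2)=f$, and $gP<f$ beyond it.

Let $\delta(x)=\min\{|x-x_1|,|x-x_2|\}$ and $\kappa=f(\lambda-t)/\lambda^2$. On $[0,x_2]$, define

$$H(x)=\frac f{g(x)}-\kappa\,\delta(x).$$

This function is Lipschitz. It is nondecreasing because $(f/g)'\ge\kappa$, and positive because $H(0)=\kappa(\lambda-x_1)$. It agrees with $P$ at $x_1$ and $x_2$. Set $P_0=\min\{P,H\}$ on $[0,x_2]$ and $P_0=P$ elsewhere. All claims except (4) follow.

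For (4), we only need to consider points with $P_0(x)<P(x)$. At such a point, $x\le x_2$ and $P_0(x)=H(x)$, so $D(x)\ge\kappa g(x_2)\delta(x)$. There is a constant $L$ such that, for $i=1,2$,

$$P(x)-H(x)=[P(x)-P(x_i)]+[H(x_i)-H(x)]\le L|x-x_i|.$$

For $i=1$ this uses the boundedness of $P$ and its differentiability at $x_1$. For $i=2$ it uses $P(x)\le P(x_2)$. Consequently,

$$\frac{1-P_0(x)}{1-P(x)}\le1+\frac{L\,\delta(x)}{1-P(\lambda)}\le1+C_1D(x)$$

for a suitable $C_1$. □

**Theorem 6.** *Let $f<p<1$. There are $\eta_0,C>0$ such that, for every $\eta\in(0,\eta_0]$, some continuous distribution $Q_\eta$ with slack $\eta$ has the following property. For every $n\ge C/\eta^2$ and every win/lose agent $A$,*

$$F(A,Q_\eta)\le\tfrac12\quad\Longrightarrow\quad F(A,P)\ge e^{-C\eta n}.$$

*Proof.* Use Lemma 6, and put

$$u=P_0(x_1),\qquad c_0=\min\Bigl\{\frac f4,\ \frac{u(x_2-x_1)}{2f}\Bigr\},\qquad\zeta=\frac\eta{c_0}.$$

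Define $Q_\eta=\min\{1,(1+\zeta)P_0\}$.

*Step 1: $Q_\eta$ has slack $\eta$.* Choose $\alpha$ with $\alpha x_1+(1-\alpha)x_2=t$. Since $1/P_0(x_i)=g(x_i)/f$ and $g$ is affine on $[0,\lambda]$,

$$\frac\alpha{P_0(x_1)}+\frac{1-\alpha}{P_0(x_2)}=\frac1f.$$

Put $\alpha'=\alpha+u\zeta/(2f)$. Take $\eta_0$ so small that $\alpha'\le1$, $(1+\zeta)P_0(x_2)\le1$ and $\zeta<f/2$. Then $\alpha'x_1+(1-\alpha')x_2\le t-\eta$, and

$$\frac{\alpha'}{Q_\eta(x_1)}+\frac{1-\alpha'}{Q_\eta(x_2)}\le\frac{1+\zeta/2}{f(1+\zeta)}<\frac1{f(1+\zeta/4)}\le\frac1{f+\eta}.$$

*Step 2: success under $Q_\eta$ limits exploration.* Let $W_i$ indicate a win in auction $i$, and let $Y_j=\sum_{i\le j}g(B_i)W_i$. Any $d$ wins costing at most $td$ contribute at least $d$ to this sum. Success therefore implies $Y_n\ge fn$.

Under $Q_\eta$, the process $M_j=Y_j-\sum_{i\le j}g(B_i)Q_\eta(B_i)$ is a martingale with increments bounded by $g(0)$. If $n\ge4g(0)^2/\zeta^2$, Kolmogorov's maximal inequality gives $\Pr(\max_{j\le n}|M_j|>\zeta n)\le1/4$. Thus, with probability at least $1/4$, the agent succeeds and $\max_j|M_j|\le\zeta n$.

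Since $gQ_\eta\le f+\zeta-D$, on this event

$$Y_j\le fj+2\zeta n-\sum_{i\le j}D(B_i)\quad\text{for all }j\le n.$$

Put $k=\lfloor2\zeta n/f\rfloor+1\le n$. Taking $j=n$ and $j=n-k$, we find that the event

$$\mathcal G=\Bigl\{\sum_{i\le n-k}D(B_i)\le2\zeta n\ \text{ and }\ Y_{n-k}<fn\Bigr\}$$

has probability at least $1/4$ under $Q_\eta$.

*Step 3: change of measure.* Fix the agent's internal randomness. Because it sees no prices, $\mathcal G$ is determined by $W_1,\dots,W_{n-k}$. By construction and (4),

$$Q_\eta(x)\le e^\zeta P(x),\qquad1-Q_\eta(x)\le e^{C_1D(x)}(1-P(x)).$$

Each outcome sequence in $\mathcal G$ is therefore at most $e^{(1+2C_1)\zeta n}$ times as likely under $Q_\eta$ as under $P$. Summing over sequences and averaging over the internal randomness gives

$$\Pr\nolimits_P(\mathcal G)\ge\tfrac14e^{-(1+2C_1)\zeta n}.$$

Independently of $\mathcal G$, the last $k$ prices all exceed $\lambda$ with probability $(1-P(\lambda))^k$. Every bid that then wins has $g=0$, so $Y_n=Y_{n-k}<fn$ and the agent fails. Hence

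$$F(A,P)\ge\tfrac14e^{-(1+2C_1)\zeta n}(1-P(\lambda))^k.$$

Since $\zeta n\ge1$, this is at least $e^{-C\eta n}$ for a suitable $C$. □

If $P$ has a bounded density, so does $Q_\eta$. Restricting universality to such distributions therefore does not remove the obstruction.

### Probe-Then-Bid

The Probe-Then-Bid (PTB) algorithm matches Theorem 6. Like Divide-Then-Bid of Morishita et al. (2020), it first tries a fixed list of bids. It samples them unequally, so that every bid on the list eventually receives a constant share of the exploration.

Its inputs are $f,t,n$ and a slack parameter $0<\eta<\min\{t,1-f\}$. Let $z_1,z_2,\dots$ list the positive rationals in an order with $z_i\le i$. Given estimates $\widehat P_i$ of $P(z_i)$, the *score* of a plan $(z_i,z_k,\alpha,u,v)$ is

$$\min\bigl\{2^{-i/2}(\widehat P_i-u),\ 2^{-k/2}(\widehat P_k-v)\bigr\}.$$

Its *true score* is the same expression with $P(z_i)$ and $P(z_k)$ in place of the estimates.

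**Algorithm 3** Probe-Then-Bid$(f,t,n,\eta)$

```
m ← ⌊ηfn/4⌋.
for each i ≥ 1 with m_i = ⌊m/2^i⌋ ≥ 1 do
    Bid z_i in m_i auctions, and let P̂_i be the fraction won.
end for
Among the (f+η/2, t−η/2)-plans whose bids were probed,
    choose one whose score is within 1/m of the supremum.
Execute it in the remaining auctions. If there is no such plan, bid t.
```

**Theorem 7.** *Suppose that $P$ has slack $\eta_1$. There are $c,C>0$, independent of $\eta$ and $n$, such that $F(\mathrm{PTB},P)\le e^{-c\eta n}$ whenever $\eta\le\eta_1$ and $\eta n\ge C$.*

*Proof.* Probing takes at most $m<d$ auctions and costs at most $m\sum_i i2^{-i}=2m\le\eta d/2$. The plan pays at most $t-\eta/2$ per win on average, so the budget is respected. Also $(f+\eta/2)(n-m)\ge fn$.

Take an $(f+\eta_1,t-\eta_1)$-plan with positive margin, and round its bids up to rationals by less than $\eta_1/2$, keeping their order. The result is an $(f+\eta/2,t-\eta/2)$-plan for every $\eta\le\eta_1$. Let its true score be $4\gamma>0$. When $\eta n$ is large enough, both of its bids are probed and $1/m\le\gamma$.

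Every probed index has $m_i\ge m2^{-i-1}$. By Theorem 3,

$$\Pr\bigl(2^{-i/2}|\widehat P_i-P(z_i)|>\gamma\bigr)\le2e^{-\gamma^2m}.$$

At most $\log_2m$ indices are probed. If none of these events occurs, the chosen plan has true score at least $\gamma$, and hence margin at least $\gamma$. Lemma 4, with $f+\eta/2$ in place of $f$, gives

$$F(\mathrm{PTB},P)\le2(\log_2m)\,e^{-\gamma^2m}+6e^{-\gamma^2(n-m)/8}.$$

This is at most $e^{-c\eta n}$ when $\eta n\ge C$. □

**Corollary 1.** *Let $f<P(t)<1$.*

1. *Every universal win/lose agent satisfies $F(A,P)=e^{-o(n)}$.*
2. *For every sequence $a_n=o(n)$, there is a universal win/lose agent whose failure probability on each feasible distribution is eventually at most $e^{-a_n}$.*
3. *The supremum of $\liminf_n-\frac1n\log F(A,P)$ over $\eta$-universal win/lose agents is $\Theta(\eta)$ as $\eta\to0$.*

*Proof.* An $\eta$-universal agent satisfies $F(A,Q_\eta)\le1/2$ for large $n$. For $\eta\le\eta_0$, Theorem 6 gives

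$$\limsup_n-\tfrac1n\log F(A,P)\le C\eta.$$

By Theorem 7, PTB with parameter $\eta$ is $\eta$-universal, and its exponent at $P$ is at least $c\eta$ for small $\eta$. This proves part 3. A universal agent is $\eta$-universal for every $\eta$, which proves part 1. For part 2, run PTB with $\eta=\sqrt{\max\{a_n,1\}/n}$. □

## Conclusion

We studied the probability of meeting an impression target and a spend target together in FP auctions. If prices are known to be log-concave, bidding the target spend is exactly optimal, and observing prices has no value. If the agent must handle every feasible distribution, the same log-concave instances separate the two situations. When $f<P(t)<1$, an agent that sees prices can fail with probability $(1+o(1))F^*(P)$, which is exponentially small, while an agent that does not must fail with probability $e^{-o(n)}$.

We have not determined the optimal exponent for irregular distributions or the constant in $\Theta(\eta)$. We also do not address how much to overspend when the two targets are incompatible.

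## References

Cesa-Bianchi, N.; Cesari, T.; Colomboni, R.; Fusco, F.; and Leonardi, S. 2024. The role of transparency in repeated first-price auctions with unknown valuations. In *STOC*.

Deng, Y.; Li, Y.; Tang, W.; and Zhang, H. 2025. No-regret online autobidding algorithms in first-price auctions. arXiv:2510.16869.

Derman, C.; Lieberman, G. J.; and Ross, S. M. 1974. Optimal allocations in the construction of k-out-of-n reliability systems. *Management Science* 21.

Even-Dar, E.; Kearns, M.; Mansour, Y.; and Wortman, J. 2008. Regret to the best vs. regret to the average. *Machine Learning* 72.

Fan, L., and Glynn, P. W. 2021. The fragility of optimized bandit algorithms. arXiv:2109.13595.

Gallego, G., and van Ryzin, G. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40.

Gao, Y., and Parameswaran, A. 2014. Finish them!: Pricing algorithms for human computation. arXiv:1408.6292.

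Ghosh, A.; Rubinstein, B. I. P.; Vassilvitskii, S.; and Zinkevich, M. 2009. Adaptive bidding for display advertising. In *WWW*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

Morishita, G.; Abe, K.; Ogawa, K.; and Kaneko, Y. 2020. Online learning for bidding agent in first price auction.

Simchi-Levi, D.; Zheng, Z.; and Zhu, F. 2023. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.

Wang, Q.; Yang, Z.; Deng, X.; and Kong, Y. 2023. Learning to bid in repeated first-price auctions with budgets. In *ICML*.

Wang, Y., and Wang, H. 2022. Constant regret re-solving heuristics for price-based revenue management. *Operations Research*. arXiv:2009.02861.

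Wu, Y.; Shariff, R.; Lattimore, T.; and Szepesvári, C. 2016. Conservative bandits. In *ICML*.
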